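\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the lower bound for multi-layer Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most large language models are decoder-only Transformers, and few limitations of this architecture are known unconditionally. Chen, Peng and Wu proved that an $L$-layer decoder-only Transformer of width at most $n^{2^{-4L}}$ cannot compose $L$ functions given in a prompt of $n$ tokens.

We give a short proof of their theorem, with the same task, model and parameters. The proof is a compression argument that uses the pigeonhole principle and a union bound once per layer. It needs neither indistinguishable decompositions nor the extraction of combinatorial rectangles. If the domains and ranges of the functions are resized, the same proof improves the exponent from $2^{-4L}$ to $\Omega(1/L^2)$.
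\end{abstract}

\section{Introduction}

Today's large language models are built on the Transformer \cite{VSP17}, usually in its decoder-only form, where a token cannot attend to later tokens. A basic question is \emph{what such a model cannot compute in one forward pass}. For a single layer, short communication arguments give lower bounds \cite{SHT23,PNP24}. For several layers, the first unconditional lower bound is due to Chen, Peng and Wu \cite{CPW24}. Their proof constructs an \emph{indistinguishable decomposition} of the inputs through a long sequence of refinements. We show that a direct counting argument is enough.

Throughout, $L$ is the number of layers, $H$ the number of heads, $d$ the head dimension, $p$ the precision and $n$ the prompt length. We call $Hdp$ the \emph{width}.

\subsection{Our result}

In $L$-sequential function composition, the prompt lists tables $z_L,\dots,z_1$, then a pointer $z_0$, and then a query $w=(w_1,\dots,w_{L-1})$. The answer is $i_L$, where $i_1=z_1(z_0)$ and $i_{\ell+1}=z_{\ell+1}(w_\ell,i_\ell)$. We give a new, self-contained proof of the main theorem of \cite{CPW24}.

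\begin{theorem}[Chen, Peng and Wu]\label{thm:main}
Let $L\ge1$. No $L$-layer decoder-only Transformer with $Hdp\le n^{2^{-4L}}$ solves $L$-sequential function composition on prompts of length $n$.
\end{theorem}

The table sizes in this theorem are powers of a base $K$ (see Section~\ref{sec:task}). We prove that the Transformer fails whenever $K\ge16^LHdp$. This covers the base $K=(HdpL)^8\,8^{2L^2}$ used in \cite{CPW24}. It also covers the largest base that fits in $n$ tokens, a choice that does not depend on the Transformer. As in \cite{CPW24}, the lower bound holds for all deterministic autoregressive communication protocols.

\subsection{Applications}\label{sec:applications}

Chen, Peng and Wu combine Theorem~\ref{thm:main} with upper bounds to separate $L$-layer decoders from $(L+1)$-layer decoders, from encoders, and from decoders with chain of thought. Our proof supplies the lower bound in all three separations.

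The proof uses only three inequalities between the table sizes. These are cheaper to satisfy when a table's range may be larger than its domain, which gives the following.

\begin{theorem}[A better exponent for resized tables]\label{thm:resized}
For all integers $L,B\ge1$, the table sizes in $L$-sequential function composition can be chosen so that the prompt has at most $(16^{L+1}B)^{L(L+3)/2}$ tokens and no $L$-layer decoder-only Transformer with $Hdp\le B$ solves the task.
\end{theorem}

In terms of $n$, the required width is $\Omega(16^{-L}n^{2/(L(L+3))})$. This is superpolylogarithmic for all $L\le\frac14(\log n)^{1/3}$, whereas Theorem~\ref{thm:main} has content only for $L=O(\log\log n)$.

\subsection{Technique overview}

Cut the prompt into a prefix $u=(z_L,\dots,z_{\ell+1})$ and a suffix. Try a family of suffixes after $u$, and record for each one the state of the last token after $\ell+1$ layers. We call the family, together with this record, a \emph{view} of $u$. Each suffix points to one entry of $z_{\ell+1}$. We prove:
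\begin{quote}
\emph{Every prefix has a view that can be written with at most one bit for each entry of $z_{\ell+1}$ that its suffixes point to.}
\end{quote}
For $\ell=L-1$, a view of a correct Transformer reveals all these entries. Every table $z_L$ could then be compressed, which is impossible.

The claim is proved by induction on $\ell$. Fix $u$, and color each table $z_\ell$ by the view already found for the longer prefix $(u,z_\ell)$. Some color class is large, so it contains a few tables that together point to many entries of $z_{\ell+1}$. The last token cannot tell these tables apart after $\ell$ layers. Its queries to $u$ in the first $\ell+1$ layers are therefore the same for all of them, and the replies need to be written only once. All the other tokens are cheap enough to describe in full.

\paragraph{Comparison with the original proof.}
From \cite{CPW24} we take the task and its parameters, the communication model and the reduction to it, and the use of product sets of inputs that reach many table entries. The observation that tables which look alike for $\ell$ layers cause the same queries in layer $\ell+1$ is also theirs.

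The main change is the order of the quantifiers. They find one family of suffixes that works for a dense set of prefixes. To keep that set dense, each step extracts a large rectangle from it by two nested greedy processes, and then fixes transcripts in three stages \cite[Sections 4.3 and 4.4]{CPW24}. We let the family depend on the prefix and include it in the description. No prefix is ever discarded, so there is no set of prefixes to maintain and no rectangle to find. We also require indistinguishability for the last token alone. This removes their inner induction over the players, and it reduces their two-epoch initial step \cite[Section 4.2]{CPW24} to a few lines.

\subsection{Related work}

\paragraph{Lower bounds for Transformers.}
Before \cite{CPW24}, limitations of multi-layer softmax Transformers rested on complexity conjectures; see, for example, \cite{MS23}. The later papers we know of that build on the theorem keep its original proof. Ye, He, Liao, Wu and Lu \cite{YHL26} adapt indistinguishable decompositions to hybrids of linear and full attention. Arunachalam, Dutt, Krovi and Sengupta \cite{ADKS26} import the lower bound by a reduction to separate shallow quantum circuits from Transformers. Other methods give multi-layer lower bounds for state space models \cite{ZLWS26} and for sparse attention \cite{Din26}.

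\paragraph{Combinatorial tools.}
Coloring one coordinate by a structure found inductively on the others is a standard device in Ramsey theory, familiar from Shelah's proof of the Hales--Jewett theorem \cite{She88}. The union bound over repeated values in Lemma~\ref{lem:cover} is the one commonly used to show that random graphs expand \cite[Chapter 4]{Vad12}.

\section{Preliminaries}

\paragraph{Notation.}
Let $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. Logarithms are in base two, and an empty product is $1$.

\subsection{Transformer}

Each position $r\in[n]$ starts with a vector $h_r^{(0)}\in\R^{dH}$, an arbitrary function of $r$ and the $r$-th token. Head $a\in[H]$ of layer $t\in[L]$ has its own matrices $\mathbf Q,\mathbf K,\mathbf V\in\R^{d\times dH}$. For a set of positions $E\subseteq[r]$, put
\[
\sigma_r^{(t,a)}(E)=\sum_{q\in E}
\exp\bigl(\langle \mathbf Qh_r^{(t-1)},\mathbf Kh_q^{(t-1)}\rangle\bigr)\cdot
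\bigl(\mathbf Vh_q^{(t-1)},\,1\bigr)\in\R^{d+1}.
\]
The output of the head at position $r$ is the vector of the first $d$ coordinates of $\sigma_r^{(t,a)}([r])$, divided by the last coordinate. The next vector $h_r^{(t)}$ is an arbitrary function of $h_r^{(t-1)}$ and the $H$ head outputs. The answer is read from $h_n^{(L)}$, and solving a task means answering correctly on every input.

We treat precision as in \cite[Section 2.1 and Lemma 3.1]{CPW24}: $p\ge\log n$, and each coordinate of the sum $\sigma_r^{(t,a)}(E)$ over a block $E$ of the prompt is represented by $p$ bits.

\subsection{Sequential function composition}\label{sec:task}

The \emph{sizes} of the task are positive integers $m_0\le\dots\le m_L$ and $n_0,\dots,n_{L-1}$, with $n_0=1$. Write $N_\ell=n_\ell m_\ell$ and $W=[n_0]\times\dots\times[n_{L-1}]$.

\begin{definition}[$L$-sequential function composition]
The input consists of tables $z_\ell\colon[n_{\ell-1}]\times[m_{\ell-1}]\to[m_\ell]$ for $\ell\in[L]$, a pointer $z_0\in[m_0]$, and a query $w=(w_0,\dots,w_{L-1})\in W$. The answer is $i_L$, where
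\[
i_0=z_0,\qquad i_{\ell+1}=z_{\ell+1}(w_\ell,i_\ell)\quad(\ell\in[0:L-1]).
\]
The prompt is $z_L,\dots,z_1,z_0,w$. The table $z_\ell$ takes $N_{\ell-1}$ tokens, one per entry, and $z_0$ and $w$ take one token each. Blanks may be added at the front to reach a prescribed length.
\end{definition}

Theorem~\ref{thm:main} concerns the sizes of \cite{CPW24}, which we call the \emph{standard sizes with base $K$}:
\begin{equation}\label{eq:standard}
x_\ell=K^{8^{L-\ell-1}},\qquad n_\ell=x_\ell^4\ \ (\ell\ge1),\qquad
m_0=Kx_0\cdots x_{L-1},\qquad m_{\ell+1}=N_\ell .
\end{equation}
With these sizes, $z_\ell$ is a map from $[N_{\ell-1}]$ to itself. The next definition lists all that we need from them.

\begin{definition}
The sizes are \emph{$K$-admissible} if there are positive integers $x_0,\dots,x_{L-1}$ such that the products $P_\ell=\prod_{j=0}^{\ell}n_jx_j$ satisfy
\begin{align}
16P_\ell&\le N_\ell &&(\ell\in[0:L-1]),\tag{A1}\label{A1}\\
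x_\ell N_{\ell-1}&\le P_\ell/K &&(\ell\in[1:L-1]),\tag{A2}\label{A2}\\
x_0\cdots x_{\ell-1}|W|&\le P_\ell/K &&(\ell\in[0:L-1]).\tag{A3}\label{A3}
\end{align}
\end{definition}

\begin{lemma}\label{lem:sizes}
For every integer $K\ge16$, the standard sizes with base $K$ are $K$-admissible, and the prompt has at most $K^{8^L}$ tokens before padding.
\end{lemma}

This is a short calculation, given in Section~\ref{sec:tech}.

\section{The Autoregressive Communication Model}

\begin{definition}[Autoregressive protocol \cite{CPW24}]
There are players $L,\dots,0,-1$. Player $i$ holds $z_i$, where $z_{-1}=w$, and starts in the state $X_i^{(0)}=z_i$. In each epoch $t\in[L]$, player $i$ receives one message from every player $j>i$. This message is a function of $X_i^{(t-1)}$ and $X_j^{(t-1)}$, fixed by the protocol for each $i,j,t$, and it has $2B$ bits for each token of $z_i$. The state $X_i^{(t)}$ is $X_i^{(t-1)}$ with these messages appended. The output is a function of $X_{-1}^{(L)}$. We call $B$ the \emph{bandwidth}.
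\end{definition}

Two facts are immediate. A player's state contains its input and all its earlier states. Also, by induction on $t$, the state $X_i^{(t)}$ depends only on $z_L,\dots,z_i$.

\begin{lemma}[{\cite[Lemma 3.1]{CPW24}}]\label{lem:reduction}
If an $L$-layer decoder-only Transformer solves $L$-sequential function composition, then so does an autoregressive protocol of bandwidth $Hdp$.
\end{lemma}

\begin{proof}
Let $E_i$ be the block of positions occupied by $z_i$, with any blanks included in $E_L$. We maintain that $X_i^{(t)}$ determines $h_r^{(t)}$ for all $r\in E_i$, which is true for $t=0$. In epoch $t$, player $j$ sends to player $i<j$ the vectors $\sigma_r^{(t,a)}(E_j)$ for $r\in E_i$ and $a\in[H]$. They are determined by $X_i^{(t-1)}$ and $X_j^{(t-1)}$, and they take $H(d+1)p\le2Hdp$ bits per token of $z_i$. Player $i$ adds them to $\sigma_r^{(t,a)}(E_i\cap[r])$ to obtain $\sigma_r^{(t,a)}([r])$, and hence $h_r^{(t)}$. In the end player $-1$ knows $h_n^{(L)}$.
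\end{proof}

\section{Autoregressive Communication Lower Bound}

\begin{theorem}\label{thm:cc}
If the sizes are $K$-admissible and $K\ge16^LB$, then no autoregressive protocol of bandwidth $B$ solves $L$-sequential function composition.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B=Hdp$. By Lemmas~\ref{lem:sizes} and~\ref{lem:reduction} and Theorem~\ref{thm:cc}, the Transformer fails for every base $K\ge16^LB$. The base $(BL)^8\,8^{2L^2}$ of \cite{CPW24} satisfies this inequality. So does the largest base that fits in $n$ tokens, as follows. Since $B\ge\log n>1$ and $n\ge B^{16^L}$, we have $n\ge2^{16}$ and thus $B\ge16$. By Lemma~\ref{lem:sizes} the base $B^{2^L}$ fits, and $B^{2^L}\ge B^{L+1}\ge16^LB$.
\end{proof}

We now prove Theorem~\ref{thm:cc}. Assume its hypotheses, and suppose that some protocol of bandwidth $B$ solves the task. This protocol is fixed from here on.

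\paragraph{Parameters.}
Put $b=4L(L+1)B$ and $r_\ell=P_\ell/2^\ell$. Over the whole protocol, a player receives at most $b/2$ bits per token. For a fixed $w$, player $-1$ must be able to give $m_L$ different answers, so $m_0\le\dots\le m_L\le2^{b/2}$. Therefore \emph{the final state of any player $j\ge0$, including its input, can be written with $b$ bits per token}. Since $2^{L-1}(L+1)b=2^L\cdot2L\cdot(L+1)^2B\le16^LB\le K$, we also have
\begin{equation}\label{eq:budget}
(L+1)\cdot bP_\ell/K\le r_\ell\qquad(\ell\in[0:L-1]).
\end{equation}

\begin{definition}[Boxes and views]
Let $\ell\in[0:L-1]$.
\begin{itemize}
\item An \emph{$\ell$-prefix} is a tuple of tables $u=(z_L,\dots,z_{\ell+1})$.
\item An \emph{$\ell$-box} is a product $Z=Z_\ell\times\dots\times Z_0$, where $Z_j$ is a nonempty set of at most $x_j$ inputs for player $j$. Let $D(Z)$ be the set of addresses $(w_\ell,i_\ell)$ that arise from $(z_\ell,\dots,z_0)\in Z$ and $w\in W$. The box is \emph{wide} if $|D(Z)|\ge r_\ell$.
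\item The \emph{view} of $u$ on $Z$ consists of $Z$ itself and the map that sends $(s,w)\in Z\times W$ to the state $X_{-1}^{(\ell+1)}$ on input $(u,s,w)$.
\end{itemize}
\end{definition}

An address $(w_\ell,i_\ell)$ is determined by $z_0,\dots,z_\ell$ and $w_0,\dots,w_\ell$, so every $\ell$-box has $|D(Z)|\le P_\ell$.

\begin{lemma}[Main Lemma]\label{lem:main}
For every $\ell\in[0:L-1]$ there is a set $\mathcal V_\ell$ of at most $2^{r_\ell}$ views such that every $\ell$-prefix has, on some wide $\ell$-box, a view in $\mathcal V_\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
Take $\ell=L-1$ and $r=r_{L-1}$, so that a prefix is a single table $z_L$. Its view on a box $Z$ gives the output of the protocol on all of $Z\times W$, and hence the values of $z_L$ on $D(Z)$. A given view on a wide box therefore belongs to at most an $m_L^{-r}$ fraction of the tables. Lemma~\ref{lem:main} yields $1\le2^{r}m_L^{-r}$. This is false, because $m_L\ge m_0=N_0\ge16$ by \eqref{A1}.
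\end{proof}

We prove Lemma~\ref{lem:main} by induction on $\ell$.

\subsection{The initial step}

For $\ell=0$, use the box $Z=[x_0]\subseteq[m_0]$ for every prefix. It is wide, since $|D(Z)|=x_0=r_0$. In the first epoch, the message from player $0$ to player $-1$ does not depend on the prefix, and the messages from players $1,\dots,L$ to player $-1$ do not depend on $z_0$. So the view is determined by the latter messages, listed once for each $w\in W$. By \eqref{A3} and \eqref{eq:budget}, they take at most $b|W|\le bP_0/K\le r_0$ bits.

\subsection{Inductive step}

We need the fact that a dense family of functions has a few members that together take many values. It is proved in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:cover}
Let $D$ be a nonempty subset of a finite set $U$, and let $x,m$ be positive integers with $16x|D|\le m$. If $F$ contains at least a $2^{-|D|}$ fraction of all functions $U\to[m]$, then some set of at most $x$ members of $F$ takes at least $x|D|/2$ distinct values on $D$.
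\end{lemma}

Let $\ell\in[L-1]$, suppose that $\mathcal V_{\ell-1}$ has been found, and fix an $\ell$-prefix $u$. We construct a wide box and describe the view of $u$ on it with at most $r_\ell$ bits.

\subsubsection{Step 1: Choosing the box}

For each input $z$ of player $\ell$, the $(\ell-1)$-prefix $(u,z)$ has a view in $\mathcal V_{\ell-1}$ on some wide box. By the pigeonhole principle, one such view, on a wide $(\ell-1)$-box $Z'$, is shared by a set $F$ that contains at least a $2^{-r_{\ell-1}}\ge2^{-|D(Z')|}$ fraction of the tables $z$.

By \eqref{A1}, we have $16x_\ell|D(Z')|\le16x_\ell P_{\ell-1}\le m_\ell$. Lemma~\ref{lem:cover} gives a set $Z_\ell\subseteq F$ of at most $x_\ell$ tables that takes at least $x_\ell r_{\ell-1}/2$ values on $D(Z')$. Put $Z=Z_\ell\times Z'$. Each of these values occurs as $i_\ell$ for some input in $Z\times W$. Since $i_\ell$ does not depend on $w_\ell$, it occurs together with every $w_\ell\in[n_\ell]$. Hence
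\[
|D(Z)|\ge n_\ell x_\ell r_{\ell-1}/2=r_\ell,
\]
and $Z$ is wide.

\subsubsection{Step 2: Describing the view}

Fix $(s',w)\in Z'\times W$, and run the protocol on $(u,z,s',w)$ for $z\in Z_\ell$. The state $X_{-1}^{(\ell)}$ is the same for all these $z$, because $Z_\ell\subseteq F$. The states of the players $j>\ell$ depend only on $u$. Consequently, \emph{the messages from the players $j>\ell$ to player $-1$ in epochs $1,\dots,\ell+1$ do not depend on $z$}.

List each $Z_j$ with exactly $x_j$ entries, repeating elements if necessary. Write down the following, in a fixed order and always with the prefix $u$.
\begin{enumerate}
\item[(a)] For each $j\in[0:\ell]$ and each choice of $z_\ell,\dots,z_j$ from the lists, the final state of player $j$.
\item[(b)] For each choice of $z_{\ell-1},\dots,z_0$ from the lists and each $w\in W$, the messages from the players $j>\ell$ to player $-1$ in epochs $1,\dots,\ell+1$.
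\end{enumerate}

The view can be recovered from this string without knowing $u$. Part (a) gives $Z$, because states contain inputs. For any input in $Z\times W$, we can then compute $X_{-1}^{(0)},\dots,X_{-1}^{(\ell+1)}$ in turn. The messages from the players $j>\ell$ are read from (b). Those from the players $j\le\ell$ are computed from their states in (a) and the previous state of player $-1$.

It remains to count bits. By \eqref{A2}, player $j\in[\ell]$ contributes
\[
bN_{j-1}x_j\cdots x_\ell\le b(P_j/K)\,x_{j+1}\cdots x_\ell\le bP_\ell/K
\]
bits to (a). Player $0$ contributes $bx_0x_1\cdots x_\ell$ bits, which is no more than player $1$ since $x_0\le N_0$. By \eqref{A3}, part (b) has at most $bx_0\cdots x_{\ell-1}|W|\le bP_\ell/K$ bits. These $\ell+2\le L+1$ contributions add up to at most $r_\ell$, by \eqref{eq:budget}.

The length and format of the string do not depend on $u$. So at most $2^{r_\ell}$ views arise as $u$ varies, and we take them as $\mathcal V_\ell$. This proves Lemma~\ref{lem:main}.\qed

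\subsection{Proofs of the two remaining lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $s=x|D|$, and draw $x$ functions $U\to[m]$ independently and uniformly. They all lie in $F$ with probability at least $2^{-s}$. Reveal their $s$ values on $D$ one at a time. Whatever came before, the next value repeats an earlier one with probability less than $s/m\le1/16$. If there are fewer than $s/2$ distinct values, then there are more than $s/2$ repeats. By a union bound over the set of steps at which the repeats occur, this has probability less than $2^s\cdot16^{-s/2}=2^{-s}$. Hence in some outcome all the functions lie in $F$ and take at least $s/2$ distinct values.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sizes}]
Use the numbers $x_\ell$ from \eqref{eq:standard}. We first show that
\begin{equation}\label{eq:tail}
Kn_{\ell+1}\cdots n_{L-1}\le x_\ell\qquad(\ell\in[0:L-1]).
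\end{equation}
Equality holds for $\ell=L-1$, and the inequality passes from $\ell$ to $\ell-1$ because $n_\ell x_\ell=x_\ell^5\le x_{\ell-1}$. Multiplying \eqref{eq:tail} by $P_\ell/(Kx_\ell)$ gives \eqref{A3}.

Next, $N_\ell=m_0n_0\cdots n_\ell$, so $N_\ell/P_\ell=Kx_{\ell+1}\cdots x_{L-1}$. This ratio is at least $16$, which is \eqref{A1}. By \eqref{eq:tail} it is at most $x_\ell$. For $\ell\ge1$ we thus get $x_\ell N_{\ell-1}=N_\ell/x_\ell^3\le P_\ell/x_\ell^2\le P_\ell/K$, which is \eqref{A2}.

Finally, the case $\ell=0$ of these bounds gives $N_0\le x_0^2$ and $|W|\le x_0/K$. Since $N_\ell\ge2N_{\ell-1}$, the number of tokens is
\[
2+N_0+\dots+N_{L-1}\le4N_{L-1}=4N_0|W|\le x_0^3\le K^{8^L}.\qedhere
\]
\end{proof}

\appendix
\section{Deferred proof from Section~\ref{sec:applications}}

\begin{proof}[Proof of Theorem~\ref{thm:resized}]
Let $K=16^LB$ and $k=16K$. Choose $n_1=\dots=n_{L-1}=k$ and, for $\ell\in[0:L-1]$,
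\[
x_\ell=k^{L-\ell},\qquad m_\ell=16P_\ell/n_\ell .
\]
Put $m_L=m_{L-1}$. The $m_\ell$ are nondecreasing integers, and $N_\ell=16P_\ell$, which gives \eqref{A1}. For $\ell\ge1$ we have $x_\ell N_{\ell-1}=16P_\ell/k=P_\ell/K$, which gives \eqref{A2}. Inequality \eqref{eq:tail} holds because $Kk^{L-\ell-1}\le k^{L-\ell}$, and it gives \eqref{A3} as before. So these sizes are $K$-admissible, and Lemma~\ref{lem:reduction} and Theorem~\ref{thm:cc} rule out every $L$-layer decoder-only Transformer with $Hdp\le B$. The number of tokens is
\[
2+16(P_0+\dots+P_{L-1})\le34P_{L-1}\le kP_{L-1}=k^{L+L(L+1)/2}=(16^{L+1}B)^{L(L+3)/2}.\qedhere
\]
\end{proof}

\end{document}
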